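# Adaptive Finite Elements for Optimally Controlled Planar Obstacle Problems: A Sharp Logarithmic Worst-Case Rate for the Adjoint State

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which convergence rate can be guaranteed for the adjoint state, in the $H^1$-norm, when an optimally controlled obstacle problem is solved by adaptive finite elements. We consider the Laplacian on a convex polygon with zero upper obstacle, zero shift control, and a nonnegative desired state. In this setting the minimizer is unique.

The first main result is a lower bound for all deterministic methods that access the data through at most $N$ sample points and shape regular triangles, using point values, derivatives, polynomial moments, and elementwise $L^2$-norms. No such method guarantees an error below $c(\log N)^{-1/2}$, even for smooth data in a small ball of $C^k$. Moreover, every nested family of such methods fails to converge at any algebraic rate for some $C^\infty$ datum whose solution can be approximated with order $N^{-1/2}$ on bisection meshes.

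The second main result shows that the rate $(\log N)^{-1/2}$ is attained on quasi-uniform nonobtuse meshes, provided the force is Lipschitz, the desired state is bounded, and the free boundary stays away from the boundary of the domain. Under these assumptions the residual-type error estimator is $O((\log N)^{-1})$. Hence, the consistency error in the known reliability estimate cannot be omitted.

**Keywords** Adaptive finite elements • Adjoint state • Lower error bounds • Obstacle problem • Optimal control

**Mathematics Subject Classification.** Primary 65K15; Secondary 49M25; 65N15; 65N50; 35R35.

## 1 Introduction

The subject of this paper is the accuracy that can be guaranteed in the numerical solution of optimally controlled obstacle problems. The optimality systems of these problems go back to [18, 19]. A priori error estimates for the state and the control are given in [2, 17], and goal oriented adaptive methods in [14, 16]. For the discrete adjoint states, weak convergence in $H^1$ is known [1, 12], but we are not aware of any rate in this norm.

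This norm is nevertheless part of the total error $|||e_h|||$ in the residual-type a posteriori analysis of Gaevskaya, Hintermüller, Hoppe, and Löbhard [12]. They bound $|||e_h|||^2$ by the square of a computable estimator $\eta_h$, data oscillations, and a consistency error which involves the unknown solution. In two examples, both constructed so that the adjoint state equals the state, they observe the order $N^{-1/2}$ in the number $N$ of unknowns. For linear elliptic equations and for standard control problems governed by them, adaptive methods are known to converge at the rate of the best approximation [4, 9, 13]. This leads to the question studied here: *which rate for $|||e_h|||$ can be guaranteed for smooth data, and can the consistency error be dispensed with?*

For the class of problems specified below, the rate is exactly $(\log N)^{-1/2}$, and adaptivity does not improve it. The reason is the way in which a component of the active set is born. A change of the data of size $1/K$ can create an active disc of radius about $e^{-K}$. The adjoint state drops to zero on this disc along a logarithmic profile of energy about $1/K$. Such a profile is cheap to approximate once its center is known. However, the center must be known to an accuracy that is exponential in $K$, whereas $N$ local observations of the data locate it only to an accuracy that is algebraic in $N$.

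The closest analytical precursor is the work of Caffarelli and Friedman [7] on the biharmonic obstacle problem. They prove $C^2$-regularity in the plane and show by an example that there is no a priori modulus of continuity for the Hessian. We use their observation that the unbounded part of the Hessian of the biharmonic kernel is a multiple of the identity. We also adapt Frehse's device of differentiating a penalized equation twice [11]. Lower bounds by means of indistinguishable data are standard in information-based complexity [20]. For the related state constrained problems, $H^1$-regularity of the adjoint state was proved in [8].

The remaining sections are arranged as follows. Section 2 introduces the control problem and the class of data. Section 3 describes the discretization and defines adaptive methods. Section 4 contains the first main result, the lower bounds (Theorems 4.1 and 4.2). In Sect. 5 we prove a logarithmic regularity estimate for the adjoint state (Theorem 5.1). From it we deduce in Sect. 6 the second main result, the matching upper bound (Theorem 6.1), together with its consequences for the estimator (Corollary 6.4).

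## 2 The Optimal Control Problem

### 2.1 Notations and Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_{k,D}$ for the norm of $H^k(D)$, omitting $D=\Omega$. We set $V:=H^1_0(\Omega)$, $V_-:=\{v\in V\mid v\le0\}$, and $a(y,v):=(\nabla y,\nabla v)$. Functions in $V$ are extended by zero. Further, $B_r(x)$ is an open disc, $B_r:=B_r(0)$, $(v)_D$ is the mean of $v$ over $D$, and $v^-:=\max(-v,0)$.

The symbol $\lesssim$ denotes an inequality up to a constant. The constant may depend on the fixed parameters $\Omega,\alpha,M,\delta,\theta_0,n$ introduced below and on the regularity of the meshes.

### 2.2 The Optimality System

For $\alpha>0$ and a *datum* $d=(f,y^d)\in W^{1,\infty}(\Omega)\times L^\infty(\Omega)$ with $y^d\ge0$, we consider

$$\text{Minimize}\quad J(y,u):=\tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u\|_0^2\quad\text{over }(y,u)\in V_-\times L^2(\Omega),\tag{2.1a}$$

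$$\text{subject to}\quad a(y,y-v)\le(f+u,y-v),\quad v\in V_-.\tag{2.1b}$$

This is the problem of [12] with obstacle $\psi=0$ and shift control $u^d=0$, as in both examples there. The condition $y^d\ge\psi$ is Mignot's condition for global optimality [18].

The solution $y=Su$ of (2.1b) satisfies $\|Su\|_2\lesssim\|f+u\|_0$. The slack variable $\sigma:=f+u+\Delta y\ge0$ equals $f+u$ a.e. on the set $\{y=0\}$ and vanishes elsewhere [15]. We use the notation

$$w:=-y,\qquad b:=(y^d+w)1_\Omega,\qquad \Lambda:=\{x\in\Omega\mid w(x)=0\}.$$

A minimizer exists, and every local minimizer is strongly stationary [18, 19]. This means the following. Let $\mathcal C$ be the cone of all $v\in V$ with $v\le0$ quasi everywhere on $\Lambda$ and $(\sigma,v)=0$. Then $p:=\alpha u$ belongs to $-\mathcal C$, and $\mu:=b+\Delta p\in V^*$ satisfies $\langle\mu,v\rangle\le0$ for all $v\in\mathcal C$.

The next result is essentially known (cf. [1, 18]).

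**Proposition 2.1.** *Problem (2.1) has exactly one local minimizer. It is characterized by $u=p/\alpha$ and the following system for $(w,p,\sigma,\mu)\in (V\cap H^2(\Omega))\times V\times L^2(\Omega)\times V^*$:*

$$\Delta w=f+p/\alpha-\sigma,\qquad-\Delta p=y^d+w-\mu,\tag{2.2a}$$

$$w,\,p,\,\sigma,\,\mu\ge0,\qquad\sigma w=\sigma p=0,\qquad\langle\mu,w\rangle=0.\tag{2.2b}$$

*It holds*

$$J(Su',u')-J(y,u)\ge\tfrac\alpha2\|u'-u\|_0^2,\quad u'\in L^2(\Omega).\tag{2.3}$$

*Moreover, the distribution $\nu:=b+\Delta p$ on $\mathbb R^2$ is a nonnegative measure. It is supported in $\Lambda\cup\Gamma$ and coincides with $\mu$ in $\Omega$.*

*Proof.* Consider a local minimizer. Since $\pm p^-\in\mathcal C$, we have $-\|\nabla p^-\|_0^2=(b,p^-)\ge0$, whence $p\ge0$. Since $\pm w\in\mathcal C$, we have $\langle\mu,w\rangle=0$. In the same way, $\mu=0$ on $\{w>0\}$.

For $0\le\varphi\in C_0^\infty(\mathbb R^2)$, the function $\varphi_j:=\min(\varphi,jp)$ belongs to $-\mathcal C$. Therefore,

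$$0\le(b,\varphi_j)-a(p,\varphi_j)\le(b,\varphi)-\int_{\{jp>\varphi\}}\nabla p\cdot\nabla\varphi\,dx.$$

Letting $j\to\infty$ gives $\nu\ge0$. This proves (2.2).

Conversely, let (2.2) hold and let $w',\sigma'$ belong to a control $u'$. We insert $u'-u=\Delta(w'-w)+\sigma'-\sigma$ into the expansion of $J$ and obtain

$$J(Su',u')-J(y,u)=\tfrac12\|w'-w\|_0^2+\tfrac\alpha2\|u'-u\|_0^2+\langle\mu,w'\rangle+(\sigma',p).\tag{2.4}$$

This yields (2.3) and uniqueness. ∎

We write $y(d)$, $p(d)$ for the solution associated with $d$. Note that (2.2) is positively homogeneous in the datum and the solution.

### 2.3 The Class of Data

We fix $M>0$ and $0<\delta\le1$ smaller than the inradius of $\Omega$, and set $\Omega_\delta:=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<\delta\}$.

**Definition 2.2.** The class $\mathcal D$ consists of all data with $y^d\ge0$ and $\|f\|_{W^{1,\infty}}+\|y^d\|_{L^\infty}\le M$ for which either $y=0$ in $\Omega_\delta$ or $y<0$ in $\Omega_\delta$.

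The last condition keeps the free boundary away from $\Gamma$. We assume neither regularity of the free boundary nor strict complementarity.

**Lemma 2.3.** *For $d\in\mathcal D$, $x\in\mathbb R^2$, and $0<r\le1/2$ it holds*

$$\|w\|_2+\|p\|_1+\|p\|_{L^\infty}+\|\sigma\|_{L^\infty}+\|b\|_{L^\infty}+\nu(\mathbb R^2)\lesssim1,\tag{2.5a}$$

$$\nu(B_r(x))\lesssim r^{-1}\int_{B_{2r}(x)}(1+|\nabla p|),\tag{2.5b}$$

$$\nu(B_r(x))\lesssim|\log r|^{-1},\tag{2.5c}$$

$$\nu(B_r(x))\lesssim r\quad\text{if }\operatorname{dist}(x,\Gamma)<\delta/2,\ r\le\delta/8.\tag{2.5d}$$

*Proof.* Comparison with the zero control bounds $\|u\|_0$, and hence $\|w\|_2$ and $\|b\|_{L^\infty}$. From $\mu,p\ge0$ we obtain $a(p,p)\le(b,p)$. By the maximum principle and the convexity of $\Omega$, we also have $0\le p\lesssim\operatorname{dist}(\cdot,\Gamma)$. This bounds $\sigma$. Finally, $\nu(\mathbb R^2)=\int b$.

Testing $\nu=b+\Delta p$ with a cut-off function gives (2.5b). The mean of $p$ over $\partial B_t(x)$ is bounded and has the derivative $(2\pi t)^{-1}(\nu(B_t(x))-\int_{B_t(x)}b)$. Integration over $(r,1)$ gives (2.5c).

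If $y=0$ in $\Omega_\delta$, then (2.2) implies $p=\alpha f^-$ there. If $y<0$ in $\Omega_\delta$, then $-\Delta p=b$ there, and we combine $p\lesssim\operatorname{dist}(\cdot,\Gamma)$ with interior gradient estimates. In both cases $|\nabla p|\lesssim1$ in $\Omega_{3\delta/4}$, so that (2.5d) follows from (2.5b). ∎

## 3 Finite Element Approximation

### 3.1 Discrete Stationary Points and the Error Estimator

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$. Let $V_h\subset V$ be the space of continuous piecewise linear functions, and let $S_h$ be the solution operator of (2.1b) with $V_-$ replaced by $V_h\cap V_-$. We set $w_h:=-y_h$ and $b_h:=y^d+w_h$.

A *discrete C-stationary point* [12] consists of $y_h,p_h\in V_h$, $u_h=p_h/\alpha$, and numbers $\sigma_h(a),\mu_h(a)$ attached to the interior vertices $a$ such that, for all $v_h\in V_h$ and all $a$,

$$a(w_h,v_h)=-(f+u_h,v_h)+\sum_a\sigma_h(a)v_h(a),\tag{3.1a}$$

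$$a(p_h,v_h)=(b_h,v_h)-\sum_a\mu_h(a)v_h(a),\tag{3.1b}$$

$$w_h(a)\ge0,\quad\sigma_h(a)\ge0,\quad\mu_h(a)p_h(a)\ge0,\tag{3.1c}$$

$$\sigma_h(a)w_h(a)=\sigma_h(a)p_h(a)=\mu_h(a)w_h(a)=0.\tag{3.1d}$$

Discrete minimizers exist and satisfy (3.1) [17]. The total error and the estimator are

$$|||e_h|||^2:=\|y-y_h\|_1^2+\|p-p_h\|_1^2+\|u-u_h\|_0^2,$$

$$\eta_h^2:=\sum_Th_T^2\big(\|f+u_h\|_{0,T}^2+\|b_h\|_{0,T}^2\big)+\sum_Eh_E\big(\|[\nabla y_h]_E\|_{0,E}^2+\|[\nabla p_h]_E\|_{0,E}^2\big).$$

The sums extend over all triangles and interior edges. The estimator of [12] retains only some of these terms, so our upper bounds for $\eta_h$ apply to it as well.

### 3.2 Adaptive Methods

We fix a minimal angle $\theta_0>0$ and a degree $n\ge1$. A datum is called smooth if it belongs to $C^\infty(\bar\Omega)^2$.

**Definition 3.1.** An *observation of size $N$* is a pair $\mathcal O=(\mathcal T,X)$. Here $\mathcal T$ is a triangulation of $\Omega$ with angles at least $\theta_0$, $X\subset\bar\Omega$, and $\operatorname{card}\mathcal T+\operatorname{card}X\le N$.

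Two smooth data $d,d'$ are *$\mathcal O$-equivalent* if their values and all their derivatives agree on $X$ and if their components satisfy

$$(d_i-d_i',q)_{0,T}=0,\qquad\|d_i\|_{0,T}=\|d_i'\|_{0,T},\qquad q\in P_n(T),\ T\in\mathcal T,\ i=1,2.$$

**Definition 3.2.** An *adaptive method with budget $N$* assigns to each smooth datum $d$ an observation $\mathcal O_N(d)$ of size $N$ and a function $p_N(d)\in H^1(\Omega)$. It is required that

$$\mathcal O_N(d')=\mathcal O_N(d),\qquad p_N(d')=p_N(d)$$

whenever $d'$ is $\mathcal O_N(d)$-equivalent to $d$. A family of such methods, given for all large $N$, is *nested* if the triangulation of $\mathcal O_{N+1}(d)$ refines that of $\mathcal O_N(d)$ and its point set contains that of $\mathcal O_N(d)$.

*Remark 3.3.* The system (3.1) depends on the data only through moments of degree at most one. The element residuals and data oscillations depend on them only through moments and norms. These numbers on a coarse mesh are determined by those on any refinement. Hence, the usual loop of solving, estimating, marking, and refining, stopped before the budget is exceeded, is a nested family. This is true for every deterministic marking rule, with exact integration or with quadrature. Definition 3.2 does not limit the computational work, and $p_N(d)$ need not be a finite element function.

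For comparison with the best approximation, we fix a suitably labeled initial mesh $\mathcal T_0$. Let $\mathbb T_N$ be the set of its conforming refinements by newest vertex bisection with at most $N$ additional triangles. We define

$$|v|_{\mathbb A}:=\sup_{N\ge0}\,(N+1)^{1/2}\inf_{\mathcal T_h\in\mathbb T_N}\ \inf_{v_h\in V_h}\|v-v_h\|_1.$$

We will use two known facts [4, 9]. Making a bisection mesh conforming increases the number of additional triangles by at most a constant factor. Further, meshes in $\mathbb T_N$ and $\mathbb T_{N'}$ have a common refinement in $\mathbb T_{N+N'}$.

## 4 Lower Bounds for Adaptive Methods

**Theorem 4.1.** *There is a smooth datum $d^*$ with the following property. For every $k\ge1$ there exist $c,C,N_0>0$ such that for every adaptive method with budget $N\ge N_0$ one can find a smooth $d\in\mathcal D$ with*

$$\|d-d^*\|_{C^k(\bar\Omega)}\le\frac C{\log N},\qquad\|p(d)-p_N(d)\|_1\ge\frac c{\sqrt{\log N}}.$$

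*The solution for $d$ satisfies strict complementarity, and its free boundary consists of two circles.*

**Theorem 4.2.** *For every nested family of adaptive methods and every null sequence $(\varepsilon_N)$ there exists a smooth $d\in\mathcal D$ such that $|y(d)|_{\mathbb A}+|p(d)|_{\mathbb A}<\infty$ and*

$$\|p(d)-p_N(d)\|_1\ge\frac{\varepsilon_N}{\sqrt{\log N}}\quad\text{for infinitely many }N.$$

The proofs rest on three lemmas. We fix a disc $B\Subset\Omega\setminus\bar\Omega_\delta$, take its center as the origin, and write $r=|x|$. In this section constants may also depend on $B$ and $k$, but not on the parameters $K$, $z$, $N$.

### 4.1 Solutions with an Exponentially Small Active Component

On the inactive set, (2.2a) reads $\mathcal L(w,p)=d$, where

$$\mathcal L(w,p):=(\Delta w-p/\alpha,\,-\Delta p-w).$$

For radial $F$ we set $(I_sF)(r):=\int_s^rt\log(r/t)F(t)\,dt$. This function solves $\Delta v=F$ with vanishing Cauchy data at $r=s$. If $F>0$, it is positive for $r\ne s$.

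*The reference solution.* Let $r_1$ be small, with $B_{2r_1}\subset B$, and let $r_0:=r_1/3$. Choose smooth radial functions $0\le\chi_0,\chi_1\le1$ supported in $\{r<r_1/2\}$ and $\{r>r_1/2\}$, respectively, with $\chi_0=1$ for $r\le r_0$ and $\chi_1=1$ near $r_1$. Consider the system

$$w=\chi_0I_0(1+p/\alpha)+\chi_1I_{r_1}(1+p/\alpha)+1-\chi_0-\chi_1,$$

$$-\Delta p=1+w\ \text{ in }B_{r_1},\qquad p=0\ \text{ on }\partial B_{r_1}.$$

For small $r_1$ this is a fixed point equation for a contraction on the nonnegative continuous radial functions. Its solution $U^0=(w^0,p^0)$ is smooth on $\bar B_{r_1}$ by elliptic regularity. It satisfies $w^0>0$ for $0<r<r_1$ and $p^0>0$ for $r<r_1$. We set $\kappa:=p^0(0)$.

The second component of $d^0:=\mathcal LU^0$ equals $1$, and $d^0=(1,1)$ for $r\le r_0$ and near $r=r_1$. We extend $U^0$ by zero, and we extend $d^0$ to $\Omega$ by arbitrary smooth nonnegative functions.

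For use in Lemma 4.4 we make the datum nonpolynomial on an annulus. We have $\mathcal L(\mathbf c\,e^{x_1})=(1,1)e^{x_1}$ for $\mathbf c=(\alpha-1,-2\alpha)/(\alpha+1)$. Let $\Psi$ be smooth, supported in $\{r_0/10<r<r_0\}$, and equal to $\mathbf c\,e^{x_1}$ for $r_0/5\le r\le4r_0/5$. We set

$$U^*=(w^*,p^*):=U^0+\varepsilon\Psi,\qquad d^*:=d^0+\varepsilon\mathcal L\Psi.$$

Here $\varepsilon>0$ is fixed so small that $w^*$, $p^*$, and the second component of $d^*$ are positive for $r_0/10\le r\le r_0$.

*Solutions with a small active disc.* For large $K$ let

$$\rho:=r_0e^{-K},\qquad m:=\kappa/K.$$

Let $U^K=(w^K,p^K)$ vanish for $r\le\rho$. For $\rho\le r\le r_0$, let it be the radial solution of $\mathcal LU^K=(1,1)$ given by

$$w^K=I_\rho(1+p^K/\alpha),\qquad p^K=m\log(r/\rho)-I_\rho(1+w^K).\tag{4.1}$$

With $\ell(r):=\min(K,\log(r_0/r))$, this is equivalent to

$$w^K=I_0(1_{\{r>\rho\}}+p^K/\alpha),\qquad p^K=\kappa-m\ell-I_0(1_{\{r>\rho\}}+w^K)\quad\text{on }[0,r_0].$$

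On the same interval, $w^0=I_0(1+p^0/\alpha)$ and $p^0=\kappa-I_0(1+w^0)$. We subtract these equations. The operator $I_0$ has norm $r_0^2/4$ in $L^\infty(0,r_0)$, and we have $I_0\ell\lesssim1$ and $I_01_{\{r<\rho\}}\lesssim\rho^2K\lesssim m$. For small $r_1$ it follows that

$$w^K-w^0=O(m),\qquad p^K-p^0=-m\ell+O(m)\quad\text{uniformly on }[0,r_0].\tag{4.2}$$

Differentiation then gives

$$(p^K-p^0)'=\frac mr1_{\{r>\rho\}}+O(m),\tag{4.3a}$$

$$(p^K)'=\frac mr+O(r),\qquad|D^2p^K|\lesssim1+\frac m{r^2}\qquad(r>\rho).\tag{4.3b}$$

We claim that $p^K>0$ for $r>\rho$. By (4.1), $p^K\ge(m-Cr^2)\log(r/\rho)$, which settles the case $Cr^2<m$. Otherwise $\ell\lesssim\log K$, and (4.2) applies. Consequently, $w^K>0$ for $r>\rho$ as well.

*Gluing.* Let $z=0$ or $z=(r_0e^{-K/2},0)$, and define

$$Z_1:=U^K-U^0,\qquad A_1:=\{3r_0/5<r<4r_0/5\},$$

$$Z_2:=U^K(\cdot-z)-U^K,\qquad A_2:=\{r_0/5<r<2r_0/5\}.$$

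Then $\mathcal LZ_i=0$ near $\bar A_i$. By (4.2) and interior estimates,

$$\|Z_1\|_{C^{k+2}(\bar A_1)}\lesssim1/K,\qquad\|Z_2\|_{C^{k+2}(\bar A_2)}\lesssim|z|.\tag{4.4}$$

A *cut-off* of $Z_i$ is a smooth function $\tilde Z_i$ on $\bar A_i$ which equals $Z_i$ near the inner circle and vanishes near the outer circle. We extend it by $Z_i$ to the inside and by zero to the outside. For $z=0$ we take $\tilde Z_2=0$. We set

$$U:=U^*+\tilde Z_1+\tilde Z_2,\qquad d:=d^*+1_{A_1}\mathcal L\tilde Z_1+1_{A_2}\mathcal L\tilde Z_2.\tag{4.5}$$

**Lemma 4.3.** *Let $K$ be large and $\|\tilde Z_i\|_{C^2(\bar A_i)}\le K^{-1/2}$ for $i=1,2$. Then $d$ is a smooth datum with $y^d\ge0$, and $U=(w,p)$ solves (2.2). In $B_{r_0/10}$ we have $p=p^K(\cdot-z)$, and for $z\ne0$*

$$\|\nabla(p^K-p^K(\cdot-z))\|_{0,B_{r_0/10}}\ge\kappa K^{-1/2}.\tag{4.6}$$

*Proof.* The datum is smooth because $\mathcal L\tilde Z_i$ has compact support in $A_i$. In $B_{r_0/10}$ we have $U=U^K(\cdot-z)$. For $r\ge r_0/10$, both $U-U^*$ and $d-d^*$ are $O(K^{-1/2})$ and vanish for $r\ge4r_0/5$.

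Hence $y^d\ge0$. Moreover, $w$ and $p$ are positive in $B_{r_1}\setminus\bar B_\rho(z)$, satisfy $\mathcal LU=d$ there, and vanish elsewhere. The function $w$ is $C^1$ across both circles. Thus (2.2) holds with $\sigma=f1_\Lambda\ge0$ and with $\mu$ equal to $y^d1_\Lambda$ plus nonnegative multiples of the arc length measures on the two circles.

By (4.3b),

$$\|\nabla p^K\|_{0,B_{|z|/2}}^2=2\pi m^2\log\frac{|z|}{2\rho}+O(|z|^2)=\frac{\pi\kappa^2}K+O(K^{-2}).$$

On the other hand, $\|\nabla p^K(\cdot-z)\|_{0,B_{|z|/2}}\lesssim1/K$. This proves (4.6). ∎

### 4.2 Unobservable Cut-Offs

**Lemma 4.4.** *Let $A\Subset\Omega$ be an annulus and let $d$ be a smooth datum which equals $(c_1+c_2e^{x_1})(1,1)$ on $A$, where $c_2\ne0$. There is a constant $C_0$, depending on $A,k,c_2$ and the fixed parameters, with the following property.*

*Let $\mathcal O$ be an observation of size $N\ge2$, and let $Z$ be a smooth solution of $\mathcal LZ=0$ on $\bar A$ with $\zeta:=\|Z\|_{C^{k+2}(\bar A)}\le N^{-C_0}$. Then $Z$ has a cut-off $\tilde Z$ with $\|\tilde Z\|_{C^{k+2}(\bar A)}\le N^{C_0}\zeta$ such that $d+1_A\mathcal L\tilde Z$ is $\mathcal O$-equivalent to $d$.*

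*Proof.* We write $N^C$ for powers of $N$ whose exponent has the admissible dependence. The observation has at most $3N$ vertices and sample points. Hence, $A$ contains a concentric open annulus $A'$ of width $\omega\gtrsim1/N$ which is free of them. Let $\chi$ be a radial function that passes from $1$ to $0$ in the middle third of $A'$, with $\|\chi\|_{C^{k+2}}\le N^C$. Then $\mathcal L(\chi Z)$ is supported in this middle third.

Suppose that a triangle $T$ meets the middle third at a point $\xi$. Its vertices have distance at least $\omega/3$ from $\xi$, so $h_T\ge\omega/3$. Shrinking $T$ about $\xi$ to diameter $\omega/4$, we find a disc $B_T\subset T\cap A'$ of radius $\gtrsim1/N$.

The formal adjoint $\mathcal L^*(\varphi_1,\varphi_2)=(\Delta\varphi_1-\varphi_2,-\varphi_1/\alpha-\Delta\varphi_2)$ maps the space $\mathcal P:=(P_n\oplus\mathbb Re^{x_1})^2$ into itself. It is bijective there. Indeed, $\mathcal L^*\varphi=0$ implies $\Delta^2\varphi_1=-\varphi_1/\alpha$, whereas the only eigenvalues of $\Delta$ on $P_n\oplus\mathbb Re^{x_1}$ are $0$ and $1$.

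Next, we can prescribe the moments $(Y,\varphi)$, $\varphi\in\mathcal P$, of a function $Y\in C_0^\infty(B_T)^2$. We take $Y$ to be a scaled bump function times an element of $\mathcal P$. The inverse of the resulting Gram matrix is bounded by $N^C$. To see this, replace $e^{x_1}$ by its Taylor remainder of order $n+1$ at the center of $B_T$ and rescale to the unit disc. The rescaled basis tends to a system of distinct monomials as the radius tends to zero.

Since $(\mathcal LY,\varphi)=(Y,\mathcal L^*\varphi)$, the moments of $\mathcal LY$ can be prescribed in the same way. Thus, for $t\in\mathbb R^2$ with $|t|\le\zeta$ there is $Y_{T,t}\in C_0^\infty(B_T)^2$, affine in $t$ and of $C^{k+2}$-norm at most $N^C\zeta$, such that $g_t:=1_A\mathcal L(\chi Z+Y_{T,t})$ satisfies

$$(g_{t,i},q)_{0,T}=0\quad(q\in P_n),\qquad(g_{t,i},d_i)_{0,T}=t_i,\qquad i=1,2.$$

The continuous map $t\mapsto-\frac12(\|g_{t,i}\|_{0,T}^2)_{i=1,2}$ is bounded by $N^C\zeta^2$. For large $C_0$ it maps the disc $|t|\le\zeta$ into itself, so it has a fixed point $t(T)$ by Brouwer's theorem. At this point,

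$$\|d_i+g_{t,i}\|_{0,T}^2-\|d_i\|_{0,T}^2=2t_i+\|g_{t,i}\|_{0,T}^2=0.$$

We set $\tilde Z:=\chi Z+\sum_TY_{T,t(T)}$. Since $\mathcal L\tilde Z$ has compact support in $A'$, it vanishes near all sample points. ∎

### 4.3 Best Approximation

**Lemma 4.5.** *Under the assumptions of Lemma 4.3, $\|w\|_2+\|p\|_1+|p|_{\mathbb A}\lesssim1$ uniformly in $K$, $z$, and the cut-offs. The same bound holds for $U^*$.*

*Proof.* The first two terms are bounded as in (2.5a). The function $p$ is Lipschitz, and it is smooth off the circles $\Sigma_1:=\partial B_{r_1}$ and $\Sigma_\rho:=\partial B_\rho(z)$. With $\varrho(x):=\rho+|x-z|$, we have by (4.3b)

$$|\nabla p|\lesssim1+m/\varrho,\qquad|D^2p|\lesssim1+m/\varrho^2.$$

For $N\ge K$ we use the mesh size function

$$\mathfrak h:=\min\big\{N^{-1/2},\ N^{-1}+\operatorname{dist}(\cdot,\Sigma_1),\ (K/N)^{1/2}\varrho,\ \rho/N+\operatorname{dist}(\cdot,\Sigma_\rho)\big\}.$$

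It has Lipschitz constant at most one. Since $\int_\Omega\varrho^{-2}\lesssim K$, it satisfies $\int_\Omega\mathfrak h^{-2}\lesssim N$. We bisect until $h_T\le\min_T\mathfrak h$ for all $T$. Each new triangle of the final mesh satisfies $\mathfrak h\lesssim h_T$ on $T$, so there are $O(N)$ of them. This remains true after conformity is restored.

The triangles that do not meet the circles contribute to the squared interpolation error at most a multiple of

$$\int_\Omega\mathfrak h^2(1+m^2\varrho^{-4})\lesssim\frac1N+\frac KN\,m^2K\lesssim\frac1N.$$

The triangles meeting $\Sigma_1$ cover an area $O(1/N)$, on which $|\nabla p|\lesssim1$. Those meeting $\Sigma_\rho$ cover an area $O(\rho^2/N)$, on which $|\nabla p|\lesssim1/\rho$. Hence the error is $O(N^{-1/2})$.

For $p^*$ the same argument works for every $N\ge1$, using only the first two entries of $\mathfrak h$. Finally, (4.3a) gives $\|p-p^*\|_1\lesssim K^{-1/2}$, which settles the case $N<K$. ∎

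*Proof of Theorem 4.1.* We extend $d^0$ by $(1,1)$ outside $B_{r_1}$. By homogeneity, we may multiply the whole construction by a small constant, so that the data below lie in $\mathcal D$. We suppress this factor.

Let $C_0$ be the constant of Lemma 4.4 for $A_2$, and set $K:=2(C_0+1)\log N$. Let $d'$ be the datum (4.5) with $z=0$ and $\tilde Z_1=\chi Z_1$ for a fixed cut-off function $\chi$.

Now take $z=(r_0e^{-K/2},0)$. By (4.4), the norm of $Z_2$ is $O(N^{-C_0-1})$. Lemma 4.4 provides a cut-off $\tilde Z_2$ of norm $O(1/N)$ such that the resulting datum $d''$ is $\mathcal O_N(d')$-equivalent to $d'$. Hence $p_N(d'')=p_N(d')$. By (4.6), the error is at least $\kappa/(2\sqrt K)$ for one of the two data.

Both data are within $O(1/K)$ of $d^*$ in $C^k$. In both cases $\sigma$ is a positive constant on the active set. ∎

*Proof of Theorem 4.2.* Choose disjoint discs $B^j$, $j\ge1$, in a compact subset of $\Omega\setminus\bar\Omega_\delta$. In each of them we carry out the construction with a datum $d^{*,j}$ supported in $B^j$. Let $C_j$ be the corresponding bound from Lemma 4.5. Choose amplitudes $\vartheta_j>0$ with

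$$\vartheta_j\big(\|d^{*,j}\|_{C^j}+C_j\big)\le c_04^{-j},$$

where $c_0$ is small relative to $M$. We set $d^{(0)}:=\sum_j\vartheta_jd^{*,j}$. Since the supports are disjoint, the solution of (2.2) is the corresponding sum of the individual solutions. This remains true when the terms are modified as in (4.5).

Let $N_0\ge2$ be an admissible budget, and suppose that $d^{(j-1)}$ and $N_{j-1}$ have been chosen. Let $C_0$ be a constant of Lemma 4.4 for $k=j$ and both annuli in $B^j$. For large $N>N_{j-1}$ we set $K:=2(C_0+1)\log N$ and modify the $j$-th term in two steps.

First, we apply Lemma 4.4 to $\vartheta_jZ_1$ and the fixed observation $\mathcal O_{N_{j-1}}(d^{(j-1)})$. This gives a cut-off of norm $O(1/K)$ and a datum $d'$ which is $\mathcal O_{N_{j-1}}(d^{(j-1)})$-equivalent to $d^{(j-1)}$. Second, we apply the lemma to $\vartheta_jZ_2$ and $\mathcal O_N(d')$, which gives a datum $d''$ with $p_N(d'')=p_N(d')$.

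By (4.6), one of $d',d''$ has an error of at least $c_j(\log N)^{-1/2}$ in $H^1(B^j)$, where $c_j>0$ does not depend on $N$. We call this datum $d^{(j)}$. We fix $N=N_j$ so large that Lemma 4.3 applies, $\varepsilon_N\le c_j$, and $\|d^{(j)}-d^{(j-1)}\|_{C^j}\le c_02^{-j}$.

The data $d^{(j)}$ converge in $C^\infty(\bar\Omega)^2$ to some $d\in\mathcal D$. Since the family is nested, induction shows that $d^{(i)}$ is $\mathcal O_{N_j}(d^{(j)})$-equivalent to $d^{(j)}$ for all $i\ge j$. The same then holds for $d$. Hence $p_{N_j}(d)=p_{N_j}(d^{(j)})$. As $p(d)=p(d^{(j)})$ in $B^j$, the lower bound follows.

To approximate $p(d)$, we spend $\lfloor2^{-j}N\rfloor$ additional triangles on the $j$-th term and take a common refinement. The error is at most $\sum_j\vartheta_jC_j2^{j/2}N^{-1/2}\lesssim N^{-1/2}$. Finally, $|y(d)|_{\mathbb A}<\infty$ because $y(d)\in H^2(\Omega)$. ∎

*Remark 4.6.* The datum in Theorem 4.1 depends on $N$, and the free boundary in Theorem 4.2 has infinitely many components. The theorems do not exclude algebraic asymptotic rates for a fixed problem with finitely many smooth free boundary curves. They show that the constants in such rates cannot be bounded in terms of $C^k$-norms of the data.

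## 5 Logarithmic Regularity of the Adjoint State

We now show that the preceding examples are the worst that can occur in $\mathcal D$.

**Theorem 5.1.** *For $d\in\mathcal D$ and $0<r\le1/2$ it holds*

$$\mathcal E(r):=\int\nu(B_r(x))\,d\nu(x)\lesssim|\log r|^{-2},\tag{5.1a}$$

$$\int_{|\xi|\ge1/r}|\xi|^2|\hat p(\xi)|^2\,d\xi\lesssim|\log r|^{-1}.\tag{5.1b}$$

The idea is that a concentration of $\mu$ forces $w$ to be strictly convex nearby. The function $w$ must then bend back in order to reach the next contact point. Lemma 5.2 limits the total amount of bending, and Lemma 5.3 determines how much each concentration requires.

We set $\Omega':=\Omega\setminus\bar\Omega_{\delta/4}$ and $\gamma:=(\lambda_{\min}(D^2w))^-$, where $\lambda_{\min}$ denotes the smallest eigenvalue.

**Lemma 5.2.** *For $d\in\mathcal D$ it holds $\|\gamma\|_{1,\Omega'}\lesssim1$.*

*Proof.* Let $F:=f+p/\alpha$. Choose smooth functions $F_j\to F$ in $H^1(\Omega)$ which are uniformly bounded. The function $\beta_j(t):=j(t^-)^4$ is convex and nonincreasing. Let $w_j\in V$ solve

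$$\Delta w_j=F_j-\beta_j(w_j).$$

Then $w_j\in C^4(\Omega)$. By the maximum principle, $\sigma_j:=\beta_j(w_j)$ is uniformly bounded. As usual for penalization [15], $w_j\rightharpoonup w$ in $H^2(\Omega)$ and $\sigma_j\rightharpoonup\sigma$ in $L^2(\Omega)$. Since $(\Delta w_j,\sigma_j)\ge0$, we have

$$\|\sigma_j\|_0^2\le(F_j,\sigma_j)\to(F,\sigma)=\|\sigma\|_0^2.$$

Hence both sequences converge strongly.

Let $A:=D^2w_j$, and let $G$ be the orthogonal projection of $-A$ onto the cone of positive semidefinite matrices. Then $A:G=-|G|^2$. Projections onto convex sets are firmly nonexpansive, and $\frac12|G|^2$ has gradient $-G$ with respect to $A$. Therefore, almost everywhere and for $l=1,2$,

$$-\partial_lA:\partial_lG\ge|\partial_lG|^2,\qquad\partial_lA:G=-G:\partial_lG.\tag{5.2}$$

Differentiating the equation twice gives

$$\Delta A=D^2F_j-\beta_j''\,\nabla w_j\otimes\nabla w_j-\beta_j'A.$$

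We multiply by $\varphi^2G$, where $\varphi\in C_0^\infty(\Omega)$ equals $1$ on $\Omega'$. The two terms containing $\beta_j$ then are nonpositive. Integration by parts and (5.2) yield

$$\int\varphi^2|\nabla G|^2\le2\int|\varphi||\nabla\varphi||G||\nabla G|+\int|\nabla F_j||\operatorname{div}(\varphi^2G)|.$$

Thus $\|\varphi\nabla G\|_0\lesssim\|\nabla F_j\|_0+\|G\|_0\lesssim1$. The largest eigenvalue of $G$ is a Lipschitz function of $G$ and converges to $\gamma$ in $L^2(\Omega)$. The assertion follows. ∎

For small $r$ we put $K:=|\log r|$ and $t:=\sqrt r/4$. We call a point $x\in\operatorname{supp}\nu$ *heavy* if

$$m(x):=\nu(B_r(x))\ge\max\big\{K^{-2},\ \tfrac18\nu(B_{\sqrt r}(x))\big\}.\tag{5.3}$$

By (2.5d), for small $r$ all heavy points lie in $\Lambda$ and have distance at least $\delta/2$ from $\Gamma$.

**Lemma 5.3.** *Let $d\in\mathcal D$ and let $r$ be sufficiently small, depending only on the fixed parameters. Let $x$ be heavy, and assume that $R:=\operatorname{dist}(x,\Lambda\setminus B_t(x))<\delta/20$. Then*

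$$K\,m(x)\lesssim e:=R^{-1}\int_{B_{4R}(x)}\big(1+|\nabla p|+|\nabla\gamma|\big).$$

*Proof.* We take $x=0$ and write $m=m(0)$, $\beta:=1/360$, and $\bar e:=e+r^\beta$. We have $B_{4R}\subset\Omega'$ and $t\le R\lesssim e\lesssim1$. By (2.5b), $\mu(B_{2R})\lesssim e$. Since $Km\ge1/K$, it suffices to prove $Km\lesssim\bar e$.

*Step 1: The slack variable is negligible.* In $B_{2t}$ we write $p=P+\Phi_b-\Phi_\mu$. Here $P\ge0$ is the harmonic function with the boundary values of $p$, and $\Phi_b,\Phi_\mu$ are the Green potentials of $b$ and $\mu$. We have $0\le\Phi_b\lesssim t^2$.

The Green function of $B_{2t}$ is at most $\frac1{2\pi}\log(4t/|x-\zeta|)$. On $B_r\times B_r$ it is at least $\frac1{2\pi}\log(t/2r)=\frac1{2\pi}(K/2-\log8)$. Averaging $p\ge0$ over $B_r$, we obtain $P(0)\ge mK/15$ for small $r$. Harnack's inequality gives $P\ge mK/45$ in $B_t$. Hence $\Phi_\mu\ge mK/45$ a.e. on $\{p=0\}\cap B_t$.

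By (5.3), $\mu(B_{2t})\le8m$. As in [6], Jensen's inequality yields

$$\int_{B_t}\exp\Big(\frac{2\pi\Phi_\mu}{8m}\Big)\le\sup_\zeta\int_{B_t}\frac{4t}{|x-\zeta|}\,dx\lesssim t^2.$$

Consequently, $|\{p=0\}\cap B_t|\lesssim t^2e^{-2\pi K/360}\le t^2r^{6\beta}$.

The function $\sigma$ is bounded and vanishes a.e. where $p>0$. By the definition of $R$, it also vanishes in $B_R\setminus B_t$. The Newtonian potential $W_0$ with $-\Delta W_0=\sigma1_{B_R}$ therefore satisfies

$$\|\nabla W_0\|_{L^\infty(\mathbb R^2)}+\|D^2W_0\|_{0,\mathbb R^2}\lesssim t\,r^{3\beta}.\tag{5.4}$$

*Step 2: A decomposition of $w$.* We set

$$\Phi(x):=\frac1{2\pi}\int_{B_{2R}}\log\frac{4R}{|x-\zeta|}\,d\mu(\zeta).$$

In $B_{2R}$ we have $\Delta(p+\Phi)=-b$, and the mean of $|\nabla(p+\Phi)|$ over $B_{2R}$ is $O(e/R)$. By interior estimates, $F_1:=f+(p+\Phi)/\alpha$ has Lipschitz constant $O(e/R)$ in $B_{3R/2}$. Schauder estimates provide a function $W_1$ with $\Delta W_1=F_1-F_1(0)$ and $|D^2W_1|\lesssim e$ in $B_R$.

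Further, let $W_2:=k*(\mu|_{B_{2R}})$, where $k(x):=\frac{|x|^2}{8\pi}\big(1+\log\frac{4R}{|x|}\big)$. Then $\Delta W_2=\Phi$ and

$$D^2k(x)=\frac1{4\pi}\log\frac{4R}{|x|}\,I+\frac1{8\pi}\Big(I-2\frac{x\otimes x}{|x|^2}\Big).\tag{5.5}$$

We define $Q$ by

$$w=Q+W_0+W_1-W_2/\alpha.\tag{5.6}$$

Then $\Delta Q=F_1(0)$ in $B_R$, so that $D^2Q$ is harmonic there. From (5.4) and (5.5) we obtain

$$(|D^2w-D^2Q|)_{B_R}\lesssim\bar e.\tag{5.7}$$

The interior $W^{2,1/\beta}$-estimate for $w$ and the inequality $R\ge t$ give $(|D^2w|)_{B_R}\lesssim r^{-\beta}$. Hence $|D^3Q|\lesssim r^{-\beta}/R$ in $B_{R/2}$.

*Step 3: Convexity at the origin.* Let $s:=tr^{2\beta}\ge r$, and let $\xi$ be a unit vector. We apply the difference quotient

$$v\mapsto s^{-2}\big(v(s\xi)+v(-s\xi)-2v(0)\big)$$

to (5.6). For $w$ the result is nonnegative, since $w(0)=0$. For $Q$ it is $\partial_{\xi\xi}Q(0)+O(r^\beta)$. For $W_0$ it is $O(r^\beta)$, and for $W_1$ it is $O(e)$.

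For $W_2$ we use (5.5). The logarithm is nonnegative for all $\zeta\in B_{2R}$, and it is at least $\log(2R/s)\ge2\beta K$ for $\zeta\in B_r$. So the result for $W_2$ is at least $\beta Km/(2\pi)-Ce$. Altogether,

$$\lambda:=\lambda_{\min}(D^2Q(0))\ge\frac{\beta}{2\pi\alpha}Km-C\bar e.\tag{5.8}$$

It remains to show $\lambda\lesssim\bar e$, and we may assume $\lambda>0$.

*Step 4: Propagation to the scale $R$.* The function $\gamma_Q:=(\lambda_{\min}(D^2Q))^-$ is subharmonic in $B_R$, being a convex function of $D^2Q$. Hence

$$\bar\gamma:=\sup_{B_{R/2}}\gamma_Q\le4(\gamma_Q)_{B_R}.$$

We apply Harnack's inequality to the nonnegative harmonic function $\partial_{\xi\xi}Q+\bar\gamma$ in $B_{R/2}$. For $0<\tau\le1/2$ this gives

$$\partial_{\xi\xi}Q\ge(\lambda+\bar\gamma)\frac{1-\tau}{1+\tau}-\bar\gamma\ge\frac\lambda3-2\tau\bar\gamma\quad\text{in }B_{\tau R/2}.\tag{5.9}$$

In particular, $\gamma_Q\le\bar\gamma/8$ in $B_{R/32}$. By (5.7), $(|\gamma-\gamma_Q|)_{B_R}\lesssim\bar e$. By Poincaré's inequality, the means of $\gamma$ over $B_{R/32}$, $B_R$, and $B_{2R}$ differ by $O(e)$. It follows that

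$$\bar\gamma\le4(\gamma_Q)_{B_R}\le4(\gamma_Q)_{B_{R/32}}+C\bar e\le\bar\gamma/2+C\bar e.$$

Thus $\bar\gamma\lesssim\bar e$ and $(\gamma)_{B_{2R}}\lesssim\bar e$.

*Step 5: The next contact point.* Choose the unit vector $\xi$ such that $R\xi\in\Lambda$. Since $w\ge0$ is $C^1$ in $\Omega$, we have $\nabla w(0)=\nabla w(R\xi)=0$.

On the segment from $0$ to $R\xi/4$ we use (5.6) and (5.9). The increments of $\partial_\xi W_0$, $\partial_\xi W_1$, and $\partial_\xi W_2$ along it are $O(\bar eR)$. For $W_2$ this follows from (5.5), because the logarithm is integrable along lines. Therefore,

$$\partial_\xi w(R\xi/4)\ge R(\lambda/12-C\bar e).$$

On the rest of the segment we use $\partial_{\xi\xi}w\ge-\gamma$. Mollification and the trace inequality in $W^{1,1}$ give

$$\partial_\xi w(R\xi/4)=\partial_\xi w(R\xi/4)-\partial_\xi w(R\xi)\lesssim R\,(\gamma)_{B_{2R}}+\int_{B_{2R}}|\nabla\gamma|\lesssim R\,\bar e.$$

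Hence $\lambda\lesssim\bar e$, and (5.8) completes the proof. ∎

*Proof of Theorem 5.1.* Let $r$ be small. The points that are not heavy contribute at most $CK^{-2}+\frac18\mathcal E(\sqrt r)$ to $\mathcal E(r)$.

Let $\{x_i\}$ be a maximal set of heavy points with mutual distances at least $t$, and let $m_i:=m(x_i)$. The discs $B_t(x_i)$ cover all heavy points. By (5.3), the heavy points therefore contribute at most

$$\sum_i\nu(B_t(x_i))\,\nu(B_{2t}(x_i))\le64\sum_im_i^2.$$

Let $R_i:=\operatorname{dist}(x_i,\Lambda\setminus B_t(x_i))$. Then $R_i\le|x_i-x_j|$ for $j\ne i$, so the discs $B_{R_i/2}(x_i)$ are disjoint. Only $O(1)$ indices satisfy $R_i\ge\delta/20$, and for these $m_i\lesssim1/K$ by (2.5c).

For the other indices we use Lemma 5.3. Let $g:=(1+|\nabla p|+|\nabla\gamma|)1_{\Omega'}$ and let $\mathcal Mg$ be its Hardy–Littlewood maximal function. Then

$$K^2m_i^2\lesssim R_i^2\inf_{B_{R_i/2}(x_i)}(\mathcal Mg)^2\lesssim\int_{B_{R_i/2}(x_i)}(\mathcal Mg)^2.$$

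By the maximal theorem and Lemma 5.2, the sum of these terms is bounded. We have thus shown that for $r\le r_*$

$$|\log r|^2\,\mathcal E(r)\le C+\tfrac12\,|\log\sqrt r|^2\,\mathcal E(\sqrt r).$$

Since $\mathcal E\lesssim1$, iteration gives (5.1a).

Let $\phi_r\ge0$ be a standard mollifier supported in $B_{r/2}$. Then $\|\phi_r*\nu\|_{0,\mathbb R^2}^2\lesssim r^{-2}\mathcal E(r)$, and $|\hat\phi_r(\xi)|\gtrsim1$ for $|\xi|\le1/r$. Since $\Delta p=\nu-b$, we obtain

$$\int_{1/(2r)\le|\xi|\le1/r}|\xi|^2|\hat p|^2\,d\xi\lesssim r^2\|\phi_r*(\nu-b)\|_{0,\mathbb R^2}^2\lesssim|\log r|^{-2}.$$

Summation over dyadic annuli yields (5.1b). ∎

## 6 Convergence Analysis on Quasi-Uniform Meshes

In this section we assume:

**(A)** The meshes $\mathcal T_h$ are shape regular and quasi-uniform with mesh size $h$, and none of their angles exceeds $\pi/2$.

Such meshes exist for every polygon. One may take a nonobtuse triangulation [3] and repeatedly divide each triangle into four similar ones. Under (A), the nodal basis functions satisfy $a(\varphi_a,\varphi_{a'})\le0$ for all distinct vertices $a,a'$, including those on $\Gamma$.

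**Theorem 6.1.** *Let (A) hold and let $d\in\mathcal D$. Then the discrete C-stationary point is unique, and for small $h$*

$$\|y-y_h\|_1+\|u-u_h\|_0\lesssim h^{1/2},\tag{6.1a}$$

$$\|p-p_h\|_1\lesssim|\log h|^{-1/2},\tag{6.1b}$$

$$\eta_h\lesssim|\log h|^{-1}.\tag{6.1c}$$

Sharper estimates of the type (6.1a) are known (cf. [17]). We include this one because the proof requires some algebraic rate.

**Lemma 6.2.** *Under the assumptions of Theorem 6.1, every discrete C-stationary point satisfies $p_h\ge0$ and $\mu_h(a)\ge0$ for all $a$. It is unique, $\|p_h\|_1+\|b_h\|_0\lesssim1$, and (6.1a) holds.*

*Proof.* Let $v_h\in V_h$ have the nodal values $p_h(a)^-$. By (3.1c) and $b_h\ge0$, the right-hand side of (3.1b) is nonnegative. By (A), the left-hand side is at most $-a(v_h,v_h)$. Hence $p_h\ge0$.

If $p_h(a)>0$, then $\mu_h(a)\ge0$ by (3.1c). If $p_h(a)=0$, then $\mu_h(a)=(b_h,\varphi_a)-a(p_h,\varphi_a)\ge0$ by (A).

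The computation leading to (2.4) now gives

$$J(S_hu',u')-J(y_h,u_h)\ge\tfrac\alpha2\|u'-u_h\|_0^2,\quad u'\in L^2(\Omega).$$

This implies uniqueness and, with $u'=0$, the boundedness of $\|u_h\|_0$ and $\|b_h\|_0$. Testing (3.1b) with $p_h$ bounds $\|p_h\|_1$.

We take $u'=u$ and add (2.3) with $u'=u_h$. By Falk's estimate $\|Sv-S_hv\|_1\lesssim h\|f+v\|_0$ [10], we obtain

$$\alpha\|u-u_h\|_0^2\lesssim\|(S-S_h)u\|_0+\|(S-S_h)u_h\|_0\lesssim h.$$

The estimate for the state follows from the Lipschitz continuity of $S$. ∎

Let $H:=h^{1/4}$, and let $D_j$ be the discs of radius $H$ centered at the points of $H\mathbb Z^2$. Let $\{\chi_j\}$ be a smooth nonnegative partition of unity subordinate to them, with $|D^l\chi_j|\lesssim H^{-l}$ for $l\le2$. We set

$$\mu_j:=\sum_a\mu_h(a)\chi_j(a)\ge0.$$

**Lemma 6.3.** *Under the assumptions of Theorem 6.1 it holds $\sum_j\mu_j^2\lesssim|\log h|^{-2}$.*

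*Proof.* Let $I_h$ be the nodal interpolation operator at all vertices. For a boundary vertex $a$ we have $(b_h,\varphi_a)-a(p_h,\varphi_a)\ge0$ by (A) and Lemma 6.2. Hence

$$\begin{aligned}\mu_j&\le(b_h,I_h\chi_j)-a(p_h,I_h\chi_j)\\&=(b_h,I_h\chi_j)+a(p_h,\chi_j-I_h\chi_j)+(p_h-p,\Delta\chi_j)-a(p,\chi_j).\end{aligned}$$

The last term satisfies $-a(p,\chi_j)=\int\chi_j\,d\nu-(b,\chi_j)\le\nu(D_j)$. Therefore,

$$\mu_j\lesssim H\|b_h\|_{0,2D_j\cap\Omega}+\frac hH\|\nabla p_h\|_{0,2D_j}+\frac1H\|p-p_h\|_{0,D_j}+\nu(D_j).$$

We square and sum. The first three terms give $O(h^{1/2})$ by Lemma 6.2. The last one gives at most $C\mathcal E(2H)\lesssim|\log h|^{-2}$ by (5.1a). ∎

*Proof of Theorem 6.1.* Let $q$ be the part of $p$ with frequencies $|\xi|\le1/H$. By (5.1b),

$$\|p-q\|_1\lesssim|\log h|^{-1/2},\qquad\|q\|_2\lesssim H^{-1}.$$

Let $\Pi$ be the Scott–Zhang operator preserving homogeneous boundary values [5]. Its stability and approximation properties give

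$$\|p-\Pi p\|_1+\|q-\Pi p\|_1\lesssim\|p-q\|_1+h\|q\|_2\lesssim|\log h|^{-1/2}.$$

The function $v_h:=p_h-\Pi p\in V_h$ satisfies $\|v_h\|_0\lesssim h^{1/2}$ by (6.1a). From (3.1b) we deduce

$$\|\nabla v_h\|_0^2=(b_h,v_h)+(\Delta q,v_h)+a(q-\Pi p,v_h)-\sum_a\mu_h(a)v_h(a).\tag{6.2}$$

The first two terms on the right are $O(h^{1/4})$. The third is bounded by $C|\log h|^{-1/2}\|\nabla v_h\|_0$.

For the last term we use the scaled discrete Sobolev inequality [5]

$$\|v_h\|_{L^\infty(D_j)}\lesssim|\log h|^{1/2}\|\nabla v_h\|_{0,2D_j}+H^{-1}\|v_h\|_{0,2D_j}.$$

Together with $\mu_h(a)\ge0$ and Lemma 6.3, it yields

$$\Big|\sum_a\mu_h(a)v_h(a)\Big|\le\sum_j\mu_j\|v_h\|_{L^\infty(D_j)}\lesssim|\log h|^{-1/2}\|\nabla v_h\|_0+h^{1/4}.$$

Inserting these bounds into (6.2) proves (6.1b).

We turn to the estimator. The element residuals are $O(h)$. By the trace inequality, for $v_h\in V_h$ and $v\in H^2(\Omega)$,

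$$\sum_Eh_E\|[\nabla v_h]_E\|_{0,E}^2\lesssim\|v_h-v\|_1^2+h^2\|v\|_2^2.\tag{6.3}$$

For $v_h=y_h$ and $v=Su_h$, the right-hand side is $O(h^2)$.

Let $\mu_h'\in V_h$ be defined by $(\mu_h',v_h)=\sum_a\mu_h(a)v_h(a)$ for all $v_h\in V_h$. Since $\mu_h(a)\ge0$ and the discs $D_j$ have finite overlap,

$$h^2\|\mu_h'\|_0^2\lesssim\sum_a\mu_h(a)^2\lesssim\sum_j\mu_j^2\lesssim|\log h|^{-2}.$$

The function $p_h$ is the Ritz projection of the solution $v\in V\cap H^2(\Omega)$ of $-\Delta v=b_h-\mu_h'$. For this pair, the right-hand side of (6.3) is at most $Ch^2\|b_h-\mu_h'\|_0^2\lesssim|\log h|^{-2}$. This proves (6.1c). ∎

We can now answer the question posed in the introduction.

**Corollary 6.4.** *Let the meshes $\mathcal T_h$ arise by uniform refinement of a nonobtuse triangulation with angles at least $\theta_0$. Let $N$ be large and $h$ small.*

*(i) The worst-case error $\sup\|p(d)-p_N(d)\|_1$ over smooth $d\in\mathcal D$, minimized over all adaptive methods with budget $N$, is of exact order $(\log N)^{-1/2}$. This order is attained by uniform refinement, and*

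$$\sup_{d\in\mathcal D}|||e_h|||\asymp|\log h|^{-1/2}.$$

*(ii) For each $h$ there is a smooth $d\in\mathcal D$ with*

$$|||e_h|||^2\gtrsim|\log h|^{-1}\gtrsim\eta_h.$$

*In particular, no estimate $|||e_h|||\lesssim\eta_h^\theta$ with $\theta>1/2$ holds uniformly on $\mathcal D$.*

*(iii) There is a single smooth $d\in\mathcal D$ such that, for every $C>0$, the inequality $|||e_h|||\le C\eta_h$ fails for infinitely many $h$.*

*Proof.* Solving (3.1) on the finest uniform mesh with at most $N$ triangles defines a nested family of adaptive methods, for which $\log N\asymp|\log h|$. Assertions (i) and (ii) follow from Theorems 4.1 and 6.1. For (iii) we apply Theorem 4.2 with $\varepsilon_N=(\log N)^{-1/4}$ and use (6.1c). ∎

*Remark 6.5.* In our setting the reliability estimate of [12] reads $|||e_h|||^2\lesssim\eta_h^2+e^c_{h,rel}$. By (ii), any term in the place of the consistency error $e^c_{h,rel}$ must in the worst case exceed $\eta_h^2$ by a factor of order $|\log h|$.

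The lower bounds of Sect. 4 apply a fortiori to every class of data containing $\mathcal D$. The upper bound has been proved only under (A), for $y^d\ge0$, and for free boundaries that stay away from $\Gamma$. We do not know whether it persists without these restrictions.
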